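# A Classification of the Decomposable Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the decomposable theories introduced by K. Djelloul for solving first-order constraints. There is a degenerate case, in which the infinite quantifier is never used, and we characterize it separately. Outside this case, a consistent theory is decomposable if and only if it is complete, its primitive positive formulas can be written with unique witnesses, and one of its models has the same primitive positive relations as a structure of one of three kinds. These are the infinite vector spaces with constants, the infinite affine spaces with translations, and the algebras of terms on infinitely many generators modulo an *arboreal* equational theory. Arboreal means that the theory is non-trivial, that each symbol is injective in the arguments on which it depends, and that solvable systems have most general unifiers.

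It follows that the non-degenerate decomposable theories are stable and interpret neither an infinite linear order nor an infinite field. In each of them, the number of primitive positive formulas needed to express a formula is either at most doubly exponential or non-elementary, according as the theory is superstable or not. We also axiomatize completely every algebra of the third kind. In particular, the first-order theory of terms on infinitely many generators modulo one-sided distributivity is decidable.

## 1 Introduction

Trees and linear equations are two of the basic constraint domains of logic programming. In both, a conjunction of equations has a solved form in which some variables are free parameters and the others are functions of them. For infinite trees this goes back to G. Huet (1976) and A. Colmerauer (1984). The first-order theories of trees were axiomatized and solved in the works of A. Mal'cev (1971), K. Kunen (1987) and M. Maher (1988).

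K. Djelloul (2007) isolated what the two domains have in common. He called a theory *decomposable* when each quantified conjunction of atomic formulas splits into three nested parts, having respectively at most one solution, infinitely many solutions and exactly one solution. He proved that such theories are complete and gave five rewriting rules which solve their formulas. His definition involves five auxiliary sets of formulas, and his conclusion asks for an abstract or model-theoretic characterization of the class, and for a method to find these sets. It also lists several ordered theories as decomposable and announces work on trees combined with the real field.

We answer both questions by determining all the decomposable theories. Call a theory *properly* decomposable if the part with infinitely many solutions is allowed to bind a variable. This is the case whenever the decompositions have the form needed by the rewriting rules and the models have more than one element. Our main result, Theorem 5.2.1, says that, up to interdefinability by primitive positive formulas and a syntactic condition on witnesses, the properly decomposable theories are exactly those of

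- the infinite vector spaces over a division ring, with constants,
- the infinite affine spaces over a division ring, with translations,
- the algebras of terms on infinitely many generators modulo an arboreal equational theory.

So every proper decomposition can be obtained by Gaussian elimination or by unification. The definition mentions no algebraic structure. We construct the division ring, or the equational theory, from the three quantifiers alone.

The closest results in spirit are K. Urbanik's classification of the $v^*$-algebras (Urbanik 1966), which contains our first two families, and the descriptions of categorical quasivarieties by E. Palyutin (1975) and S. Givant (1978). These also separate a linear case from a combinatorial one. They assume an exchange property or categoricity, and both fail for trees with a binary symbol. To recognize a module we use a theorem of J. Smith (1976) and H. P. Gumm (1979).

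First-order theories of terms modulo equations have been solved for permutations of arguments (Mal'cev 1971), for quasi-free and shallow equations (Comon 1993; Comon et al. 1994), and recently again for ground equations (Jia et al. 2026). For the model theory of absolutely free algebras, including their stability, see Carolillo et al. (2026). Our third family is incomparable with these classes. It excludes commutativity and requires infinitely many generators, but it puts no restriction on the shape of the equations. It contains one-sided distributivity, whose unification problem was solved by E. Tidén and S. Arnborg (1987). To our knowledge, the decidability of its full first-order theory is new.

The paper has six sections and a conclusion. Section 2 recalls the definitions and gives a sufficient condition for decomposability. Section 3 derives three intrinsic conditions, proves an alternative for the definable operations, and treats the linear case. Section 4 studies trees modulo equations. Section 5 proves the classification. Section 6 deduces stability and the bounds on solved forms. It shows in particular that the ordered theories mentioned above are not properly decomposable.

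## 2 Formal preliminaries

### 2.1 Formulas and relations

All theories are one-sorted and consistent, and $true$ and $false$ count as atomic formulas. We write $AT$ for the set of conjunctions of atomic formulas. A *pp-formula* (primitive positive formula) is a formula $\exists\bar x\,\alpha$ with $\alpha\in AT$. As in Djelloul (2007), *wnfv* means "without new free variables", and a quantifier extends over the whole conjunction that follows it.

Let $M$ be a structure. A *pp-relation* is a subset of some $M^n$ defined by a pp-formula without parameters. A *pp-operation* is a total function $M^k\to M$, with $k\ge0$, whose graph is a pp-relation. A *pp-map* is a tuple of pp-operations. They are closed under composition. A *fiber* is a set $\{\bar a:(\bar a,\bar b)\in R\}$, where $R$ is a pp-relation and $\bar b$ is a tuple of $M$. Two structures on the same domain are *pp-equivalent* if they have the same pp-relations.

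A coordinate of a relation $R\subseteq M^n$ is

- *onto* if it takes every value of $M$ on $R$,
- *idle* if membership in $R$ does not depend on it,
- *determined* if two tuples of $R$ which agree on the other coordinates are equal.

A variable of a formula is idle, or determined, *in* $T$ if it is so in every model of $T$.

The quantifiers $\exists?\bar x$ and $\exists!\bar x$ mean "at most one $\bar x$" and "exactly one $\bar x$". Let $\Psi(u)$ be a set of formulas with no free variable other than $u$. We write $T\models\exists^{\Psi(u)}_\infty x\,\varphi$ if, in every model, for all values of the other variables and every finite subset of $\Psi(u)$, infinitely many $x$ satisfy $\varphi$ and no formula of this subset.

**Definition 2.1.1.** A theory $T$ has *unique witnesses* if every pp-formula is equivalent in $T$ to a wnfv pp-formula $\exists\bar z\,\beta$ such that $T\models\exists?\bar z\,\beta$.

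This is a condition on the choice of the signature. It always holds after a relation symbol has been added for each pp-formula.

### 2.2 Decomposable theory

A set $A\subseteq AT$ is *$T$-closed* if it is closed under conjunction and each of the flat formulas $true$, $false$, $x=y$, $x=f\bar y$, $r\bar y$ is equivalent in $T$ to a wnfv element of $A$. By flattening, every pp-formula is then equivalent to a wnfv formula $\exists\bar x\,\alpha$ with $\alpha\in A$.

**Definition 2.2.1** (Djelloul 2007)**.** The theory $T$ is *decomposable* if there are a set $\Psi(u)$, a $T$-closed set $A$, and sets $A',A'',A'''$ of formulas $\exists\bar x\,\alpha$ with $\alpha\in A$, satisfying the following conditions.

1. For $\alpha\in A$ and any formula $\psi$, the formula $\exists\bar x\,\alpha\wedge\psi$ is equivalent in $T$ to a wnfv formula
$$\exists\bar x'\,\alpha'\wedge(\exists\bar x''\,\alpha''\wedge(\exists\bar x'''\,\alpha'''\wedge\psi))$$
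whose three parts $\exists\bar x'\alpha'$, $\exists\bar x''\alpha''$, $\exists\bar x'''\alpha'''$ lie in $A'$, $A''$, $A'''$.
2. For $\exists\bar x'\alpha'\in A'$, we have $T\models\exists?\bar x'\alpha'$. Moreover, each of its free variables $y$ satisfies $T\models\exists?y\bar x'\,\alpha'$, or $T\models(\exists\bar x'\alpha')\to\chi(y)$ for some $\chi\in\Psi(u)$.
3. For $\exists\bar x''\alpha''\in A''$ and $x$ in $\bar x''$, we have $T\models\exists^{\Psi(u)}_\infty x\,\alpha''$.
4. For $\exists\bar x'''\alpha'''\in A'''$, we have $T\models\exists!\bar x'''\alpha'''$.
5. A sentence in $A'$ is $\exists\varepsilon\,true$ or $\exists\varepsilon\,false$, where $\varepsilon$ is the empty vector.

We make explicit two conventions on which the proofs of Djelloul (2007) rely. First, the variables of $\bar x'\bar x''\bar x'''$ are distinct and are not free in the formula being decomposed. Second, if $\exists\varepsilon\,\alpha''\in A''$, a case about which condition 3 says nothing, then $T\models\alpha''$.

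**Definition 2.2.2.** The theory $T$ is *properly decomposable* if the sets can be chosen so that some formula of $A''$ has a non-empty vector $\bar x''$. It is *uniformly decomposable* if they can be chosen so that the three parts in condition 1 do not depend on $\psi$, apart from the names of new bound variables.

Djelloul's rewriting rules decompose $\exists\bar x\,\alpha$ without looking at $\psi$, so they use uniform decompositions. From his paper we need the following facts.

**Property 2.2.3** (Djelloul 2007, Sections 3.3 and 4.4)**.** *Let $T$ be decomposable. Then $T$ is complete. Every pp-formula is equivalent to a wnfv element of $A'$, so $T$ has unique witnesses. Every formula is equivalent to a Boolean combination of pp-formulas.*

### 2.3 A sufficient condition

**Property 2.3.1.** *Let $T$ have unique witnesses and let $T\models\exists^{\Psi(u)}_\infty x\,true$. Suppose that:*

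*(a) each free variable $y$ of a pp-formula $\varphi$ is idle in $T$, or is determined in $T$, or satisfies $T\models\varphi\to\chi(y)$ for some $\chi\in\Psi(u)$;*

*(b) each pp-formula $\varphi(\bar x,\bar y)$ is equivalent in $T$ to $false$ or to a formula*
$$\exists\bar v\,\big(\bar y=\bar s(\bar v)\wedge\exists\bar w\;\bar x=\bar t(\bar v,\bar w)\big),\tag{1}$$
*where $\bar s$ and $\bar t$ are given by pp-formulas which define total maps in every model of $T$, and $\bar s$ is injective.*

*Then $T$ is properly and uniformly decomposable.*

*Proof.* Take $A=AT$. Let $A'$ consist of $\exists\varepsilon\,true$, $\exists\varepsilon\,false$, and the pp-formulas which have a free variable and satisfy condition 2. Let $A''$ consist of the formulas $\exists\bar x''\,true$, and $A'''$ of the pp-formulas satisfying condition 4. Only condition 1 needs a proof.

Let $\bar y$ be the free variables of $\exists\bar x\,\alpha$. If $\alpha$ is equivalent to $false$, use the parts $\exists\varepsilon\,false$, $\exists\bar x\,true$, $\exists\varepsilon\,true$. Otherwise write $\alpha$ in the form (1). Split $\bar y$ into the idle variables $\bar y_0$ of $\exists\bar x\,\alpha$ and the others $\bar y_1$. Then $\exists\bar x\,\alpha$ is equivalent to $\delta(\bar y_1)=\exists\bar y_0\bar x\,\alpha$, in which no variable of $\bar y_1$ is idle.

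By (b), $\delta$ defines the image of an injective pp-map $\bar r(\bar z)$. The map
$$\bar q(\bar y_0,\bar z,\bar w)=\bar t\big(\bar s^{-1}(\bar y_0,\bar r(\bar z)),\bar w\big)$$
is total and has a pp-definable graph. Write $\bar y_1=\bar r(\bar z)$ and $\bar x=\bar q(\bar y_0,\bar z,\bar w)$ with unique witnesses, as $\exists\bar z_1\beta$ and $\exists\bar z_2\gamma$. If the new variables are chosen outside $\psi$, then $\exists\bar x\,\alpha\wedge\psi$ is equivalent to
$$\exists\bar z\bar z_1\,\beta\wedge(\exists\bar w\,true\wedge(\exists\bar x\bar z_2\,\gamma\wedge\psi)).$$

The third part is in $A'''$. The first part is equivalent to $\delta$, and $T\models\exists?\bar z\bar z_1\beta$ because $\bar r$ is injective. If $\bar y_1$ is not empty, this part is in $A'$ by (a). If $\bar y_1$ is empty, then so is $\bar z$, since the models are infinite, and we replace the part by $\exists\varepsilon\,true$. ∎

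## 3 The models of a decomposable theory

### 3.1 Decompositions as functions

**Property 3.1.1.** *Let $M$ be a model of a decomposable theory $T$.*

1. *Each coordinate of a pp-relation is idle, or determined, or has all its values in the set defined by one formula of $\Psi(u)$.*
2. *If $\exists\bar x''\alpha''\in A''$, then $T\models\alpha''$.*
3. *Let $\alpha\in A$ and let $\bar y$ be the free variables of $\exists\bar x\,\alpha\wedge\psi$. There are a pp-relation $D$ and a function $F$ on $D\times M^k$, with pp-definable graph, such that*
$$M\models(\exists\bar x\,\alpha\wedge\psi)\leftrightarrow\big(\bar y\in D\wedge\exists\bar w\;\psi(F(\bar y,\bar w),\bar y)\big).\tag{2}$$
*Here $k$ is the length of the vector of a formula of $A''$.*

*Proof.* For point 1, define the relation by an element of $A'$. If the variable is not free in it, the coordinate is idle. Otherwise apply condition 2.

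For point 2, we may suppose that $\bar x''$ contains a variable $x$. Condition 3 excludes the last two cases of point 1, so $x$ is idle in $\alpha''$. It also gives a solution $x$ for all values of the other variables. Hence $\alpha''$ is always true.

For point 3, add the equations $\bar x=\bar x$ to $\psi$ and decompose. The result is wnfv, so every variable of $\bar x$ occurs in $\bar x'\bar x''\bar x'''$. Let $D$ be defined by $\exists\bar x'\alpha'$. A tuple $\bar y\in D$ determines $\bar x'$. By point 2, $\bar x''$ can take any value $\bar w$, and then $\bar x'''$ exists and is unique. Let $F(\bar y,\bar w)$ be the resulting value of $\bar x$. ∎

We can now settle the degenerate case. It amounts to the existence of Skolem functions.

**Property 3.1.2.** *A theory $T$ is decomposable with only empty vectors in $A''$ if and only if it is complete, has unique witnesses, and has the following property. For each formula $\theta(\bar x,\bar y)$ there is a partial function $F$, with pp-definable graph, such that $F(\bar y)$ is defined and satisfies $\theta(F(\bar y),\bar y)$ whenever $\exists\bar x\,\theta$ holds.*

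*If such decompositions are uniform, then the models of $T$ have one element.*

*Proof.* Necessity follows from Property 2.2.3 and from (2), with $k=0$ and $\alpha$ equivalent to $true$. In the uniform case take for $\psi$ the formula $x=y$, with $y$ a new variable. Then $F$ does not depend on $y$ and equals $y$, so there is only one element.

Conversely, take $\Psi(u)=\{true\}$ and $A''=\{\exists\varepsilon\,true\}$, and define $A,A',A'''$ as in Property 2.3.1. Let $F$ be the function given for $\alpha\wedge\psi$, and write $\alpha\wedge\bar x=F(\bar y)$ as $\exists\bar z\,\beta$ with unique witnesses. Then $\exists\bar x\,\alpha\wedge\psi$ is equivalent to $\exists\bar x\bar z\,\beta\wedge\psi$, and $T\models\exists?\bar x\bar z\,\beta$.

If $\exists\bar x\bar z\,\beta$ has a free variable, it is in $A'$. If it is a true sentence, it is in $A'''$. If it is a false sentence, use $\exists\varepsilon\,false$ together with a sentence of $A'''$ binding $\bar x$. The case $\alpha=\psi=true$ provides such a sentence. ∎

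### 3.2 Three intrinsic conditions

**Definition 3.2.1.** A structure $M$ is *parametric* if:

- (C1) every onto coordinate of a pp-relation is idle or determined;
- (C2) $M$ is not the union of finitely many singletons and pp-relations strictly included in $M$;
- (C3) every non-empty pp-relation is the image of a pp-map.

These conditions depend only on the complete theory of $M$, and (C2) implies that $M$ is infinite. We denote by $M^*$ the algebra on $M$ having one symbol for each pp-operation. Under (C3), $M$ and $M^*$ are pp-equivalent.

The next property is a form of the independence of disequations (Colmerauer 1984).

**Property 3.2.2.** *Under (C1) and (C2), $M^k$ is not a finite union of fibers different from $M^k$. In particular, a cofinite fiber in $M$ is equal to $M$.*

*Proof.* The case $k=0$ is trivial. By (C1), a fiber strictly included in $M$ has at most one element or lies in a pp-relation strictly included in $M$. So (C2) gives the case $k=1$.

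Let $k>1$, let $X_1,\dots,X_n$ be fibers strictly included in $M^k$, and choose $(c_j,\bar d_j)\notin X_j$. By induction, some $\bar a$ lies outside all the fibers $\{\bar z:(c_j,\bar z)\in X_j\}$. The fibers $\{c:(c,\bar a)\in X_j\}$ are then different from $M$, so some $c$ lies outside all of them.

The last claim holds because singletons are fibers. ∎

**Property 3.2.3.** *Every model $M$ of a properly decomposable theory is parametric.*

*Proof.* By condition 3, $M$ is not covered by finitely many singletons and sets defined by formulas of $\Psi(u)$. Together with point 1 of Property 3.1.1, this gives (C1) and (C2).

For (C3) it suffices, by projection, to treat a non-empty relation $X$ defined by $\alpha(\bar x)\in A$. The decomposition may depend on $\psi$, so we need a single $\psi$ which forces a parametrization of $X$. With new variables $y_1,y_2,y_3,\bar z$, let $\psi$ be
$$y_1\ne y_2\ \vee\ (y_1=y_2\ne y_3\wedge\neg\alpha(\bar x))\ \vee\ (y_1=y_2=y_3\wedge\bar x=\bar z).$$
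Take $D$ and $F(y_1,y_2,y_3,\bar z,\bar w)$ as in (2).

If $y_1\neq y_2$, the left side of (2) is true. So every fiber of $D$ in the coordinate $y_1$ is cofinite, and therefore equal to $M$. Thus $F$ is total.

If $y_1=y_2\ne y_3$, the left side is false, so $F(y_1,y_1,y_3,\bar z,\bar w)\in X$ for all $\bar z,\bar w$. For fixed $y_1,\bar z,\bar w$, the values of $y_3$ with this property form a cofinite fiber. Hence the property also holds for $y_3=y_1$. Thus the pp-map $G(y,\bar z,\bar w)=F(y,y,y,\bar z,\bar w)$ takes its values in $X$.

If $y_1=y_2=y_3$ and $\bar z\in X$, the left side is true, so $G(y_1,\bar z,\bar w)=\bar z$ for some $\bar w$. Thus the image of $G$ is $X$. ∎

### 3.3 The alternative

**Property 3.3.1.** *Let $f(x,\bar y)$ be a pp-operation of a parametric structure.*

1. *Either $f$ does not depend on $x$, or it is injective in $x$ for every value of $\bar y$.*
2. *If $f(a,\bar b)=f(a,\bar c)$ for one element $a$, then this holds for all $a$.*

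*Proof.* In the relation $f(x,\bar y)=f(x',\bar y)$ the coordinate $x$ is onto, and the two cases of (C1) give point 1. In the relation $f(x,\bar y)=f(x,\bar z)$ the coordinate $x$ is onto and not determined, as we see by taking $\bar y=\bar z$. So it is idle. ∎

**Definition 3.3.2.** A function $f:M^k\to M$ is *essentially injective* if there is a set $I\subseteq\{1,\dots,k\}$ such that $f(\bar a)=f(\bar b)$ holds exactly when $a_i=b_i$ for all $i\in I$. A *Mal'cev operation* is a ternary function $m$ such that $m(a,b,b)=a$ and $m(b,b,c)=c$.

**Property 3.3.3.** *In a parametric structure, either all the pp-operations are essentially injective, or one of them is a Mal'cev operation.*

*Proof.* Let $f:M^k\to M$ be a pp-operation which is not essentially injective. After deleting arguments, we may suppose that $f$ depends on all its arguments and is not injective.

For $J\subseteq\{1,\dots,k\}$, let $Q_J$ be the projection of the relation $f(\bar x)=f(\bar y)$ on the coordinates $\bar x$ and $\bar y_J=(y_j)_{j\in J}$. Every coordinate of $Q_J$ is onto, as we see by taking $\bar y=\bar x$. Call $J$ *full* if $Q_J$ contains all tuples. By (C1), if $J$ is full and $j\notin J$, then
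$$J\cup\{j\}\text{ is full, or }y_j\text{ is determined in }Q_{J\cup\{j\}}.\tag{3}$$

The empty set is full. Since $f$ is not injective, some $y_j$ is not determined in $Q_{\{j\}}$. So there is a non-empty maximal full set $J$. By (3), for each $j\notin J$ the relation $Q_{J\cup\{j\}}$ is the graph of a pp-operation $h_j$. Since $J$ is full, we get
$$f(\bar x)=f(\bar y)\iff\bigwedge_{j\notin J}y_j=h_j(\bar x,\bar y_J).\tag{4}$$
In particular $h_j(\bar x,\bar x_J)=x_j$.

Fix $i\in J$. Since $f$ depends on its $i$-th argument, (4) shows that some $h_j$ depends on $y_i$. By Property 3.3.1, this $h_j$ is injective in $y_i$. Moreover $y_j$ is not determined in $Q_{(J-\{i\})\cup\{j\}}$. Since $J-\{i\}$ is full, (3) shows that $(J-\{i\})\cup\{j\}$ is full. Thus $h_j$ is bijective in $y_i$, for all values of its other arguments.

Let $h(a,b,c)$ be the value of $h_j$ for $x_j=a$, $y_i=c$, and all other arguments equal to $b$. Then $h(a,b,b)=a$. Let $q(b,c)$ be the unique $d$ such that $h(b,b,d)=c$. This is a pp-operation, and $q(b,b)=b$. Therefore $m(a,b,c)=h(a,b,q(b,c))$ is a Mal'cev operation. ∎

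### 3.4 Linear structures

**Definition 3.4.1.** Let $V$ be an infinite left vector space over a division ring $K$, and let $W$ be a subspace. The *vector structure* $(V,W)$ has as operations all the functions
$$r_1x_1+\dots+r_kx_k+c\qquad(k\ge0,\ r_i\in K,\ c\in W).$$
The *affine structure* $(V,W)$ has those with $\sum r_i=1$. Both are called *linear*.

**Property 3.4.2.** *The theory of a linear structure satisfies (a) and (b) of Property 2.3.1, with $\Psi(u)=\{false\}$. More precisely, each variable of a pp-formula is idle or determined.*

*Proof.* A satisfiable pp-formula $\varphi(\bar x,\bar y)$ is a quantified system of equations $\sum r_iz_i=c$, with $c\in W$ and, in the affine case, $\sum r_i=0$. Row operations preserve this form. Put the system in reduced echelon form, with the quantified variables first, then $\bar x$, then $\bar y$. Delete the rows whose pivot is quantified. The remaining system is equivalent to $\varphi$.

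A variable which occurs in it is determined, and the others are idle. The non-pivot variables of $\bar y$ and of $\bar x$ give the parameters $\bar v$ and $\bar w$ of (1). ∎

**Property 3.4.3.** *A parametric structure $M$ having a Mal'cev pp-operation $m$ is pp-equivalent to a linear structure.*

*Proof, first part: the group.* Point 2 of Property 3.3.1 says that $M^*$ is abelian in the sense of universal algebra. By the theorem of Smith and Gumm, an abelian algebra with a Mal'cev term operation is polynomially equivalent to a module (see Burris and Sankappanavar 1981, Chapter II, §13).

So $M$ carries an abelian group in which each pp-operation has the form $\sum r_ix_i+c$, where the $r_i$ are endomorphisms of the group. The Mal'cev identities force $m(x,y,z)=x-y+z$. A change of origin preserves these forms. If $M$ has a $0$-ary pp-operation, we choose one as the origin.

*Proof, second part: the division ring.* Let $K$ be the set of endomorphisms $r$ for which $e_r(x,y)=r(x-y)+y$ is a pp-operation. It contains $0$ and $1$, and it is a ring because
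$$e_{r-s}(x,y)=m(e_r(x,y),e_s(x,y),y),\qquad e_{rs}(x,y)=e_r(e_s(x,y),y).$$
It contains the coefficients of every pp-operation $f$. For instance, $e_{r_1}(x,y)=m(f(x,y,\dots,y),f(y,\dots,y),y)$.

Let $r\in K$ be non-zero. By Property 3.3.1, $r$ is injective. In the relation $\exists x\;z=e_r(x,y)$, the coordinate $z$ is onto and not determined. So it is idle, and $r$ is surjective. Now $e_{r^{-1}}(z,y)$ is the unique $x$ with $z=e_r(x,y)$, so $r^{-1}\in K$. Thus $K$ is a division ring.

*Proof, third part: the operations.* Since $z+r(x-y)=m(e_r(x,y),y,z)$, all the functions $\sum r_ix_i$ with $r_i\in K$ and $\sum r_i=1$ are pp-operations. Two cases arise.

Suppose that the set $W$ of $0$-ary pp-operations is not empty. Then $0\in W$, so all linear combinations are pp-operations and $W$ is a subspace. The constant $c=f(0,\dots,0)$ of a pp-operation lies in $W$. Thus $M^*$ is the vector structure $(M,W)$.

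Suppose that there is no $0$-ary pp-operation. Then every pp-operation $f$ has $\sum r_i=1$, since otherwise $f(x,\dots,x)=x$ would have exactly one solution. Let $W$ be the set of $c$ such that $x+c$ is a pp-operation. It is a subspace, by composition and because $e_r(x+c,x)=x+rc$. Since $f(x,\dots,x)=x+c$, it contains the constant of each $f$. Thus $M^*$ is the affine structure $(M,W)$. ∎

## 4 The theory $\mathcal T_E$ of trees modulo equations

### 4.1 The axioms

Let $E$ be a set of identities in a signature of function symbols. Let $\mathcal F_E$ be the algebra of terms on a countably infinite set of generators, modulo $E$.

**Definition 4.1.1.** The set $E$ is *arboreal* if:

1. distinct generators are distinct in $\mathcal F_E$;
2. each symbol $f$ is essentially injective in $\mathcal F_E$, with a set of positions denoted by $I_f$;
3. each conjunction of equations $\sigma(\bar x)$ which has a solution in $\mathcal F_E$ has a *most general unifier*, that is, a tuple of terms $\bar t_\sigma(\bar w)$ whose values in $\mathcal F_E$ are exactly the solutions of $\sigma$.

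Let $E$ be arboreal. Let $\Psi_E(u)$ be the set of formulas $\exists\bar w\;u=t(\bar w)$, where the term $t$ is not surjective in $\mathcal F_E$. The axioms of $\mathcal T_E$ are the universal closures of:

- [1] the identities of $E$;
- [2] $f\bar x=f\bar y\leftrightarrow\bigwedge_{i\in I_f}x_i=y_i$;
- [3] $\sigma(\bar x)\leftrightarrow\exists\bar w\;\bar x=\bar t_\sigma(\bar w)$ if $\sigma$ has a solution in $\mathcal F_E$, and $\neg\sigma(\bar x)$ otherwise;
- [4] $\exists x\,\bigwedge_{i\le n}x\ne y_i\wedge\bigwedge_{j\le l}\neg\chi_j(x)$, for all $n$ and all $\chi_1,\dots,\chi_l\in\Psi_E(u)$.

Two most general unifiers of $\sigma$ are instances of each other modulo $E$, as we see by evaluating each at distinct generators. So, given [1], the choice of $\bar t_\sigma$ does not matter.

### 4.2 Properties of $\mathcal T_E$

**Property 4.2.1.** *$\mathcal F_E$ is a model of $\mathcal T_E$.*

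*Proof.* Only [4] needs an argument. An endomorphism can send a generator to any element. So a term whose image contains a generator is surjective, and no generator satisfies a formula of $\Psi_E(u)$. ∎

Define the *essential variables* of a term by $ess(x)=\{x\}$ and $ess(ft_1\dots t_n)=\bigcup_{i\in I_f}ess(t_i)$.

**Property 4.2.2.** *Let $t(\bar x)$ be a term.*

1. *In every model of $\mathcal T_E$, we have $t(\bar a)=t(\bar b)$ if and only if $\bar a$ and $\bar b$ agree on $ess(t)$.*
2. *If $t$ is surjective in $\mathcal F_E$, then it is surjective in every model of $\mathcal T_E$ and has exactly one essential variable.*

*Proof.* Point 1 follows from [2] by induction.

For point 2, write a generator $g$ as a value of $t$, and apply the endomorphism which sends all generators to $g$. We get terms $r_j(z)$ such that $t(r_1(z),\dots,r_k(z))=z$ follows from $E$. So $t$ is surjective in every model, and has an essential variable $x_j$. Substituting $t(\bar x)$ for $z$ and using point 1, we get $r_j(t(\bar x))=x_j$. Thus $r_j$ is not constant, so it is injective by point 1. Hence $t(\bar x)$ depends only on $x_j$. ∎

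### 4.3 $\mathcal T_E$ is decomposable

**Theorem 4.3.1.** *Let $E$ be arboreal. Then $\mathcal T_E$ satisfies the hypotheses of Property 2.3.1 with $\Psi_E(u)$. It is therefore properly and uniformly decomposable, and it axiomatizes the complete theory of $\mathcal F_E$.*

*Proof.* Axiom [4] gives $\exists^{\Psi_E(u)}_\infty x\,true$. By [3], a pp-formula $\varphi(\bar x,\bar y)$ is equivalent to $false$, for which there is nothing to prove, or to
$$\exists\bar z\;\bar y=\bar s(\bar z)\wedge\bar x=\bar t(\bar z)$$
with $\bar s,\bar t$ tuples of terms. Let $\bar v$ be the variables of $\bar z$ which are essential in some term of $\bar s$, and let $\bar w$ be the others. By Property 4.2.2, $\bar s$ defines an injective pp-map of $\bar v$ alone. This proves (b).

For unique witnesses, take $\bar x$ empty. If $\bar y$ is empty, $\varphi$ is equivalent to $true$. Otherwise it is equivalent to $\exists\bar v\;\bar y=\bar s(\bar v,y_1,\dots,y_1)$, where $\bar v$ is unique.

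For (a), take for $\bar x$ a single variable $x$, so that $\bar t$ is a single term $t$. Three cases arise.

- No variable of $\bar w$ is essential in $t$. Then $x$ is determined.
- The term $t$ is not surjective in $\mathcal F_E$. Then $\varphi$ implies $\exists\bar z\;x=t(\bar z)$, which is a formula of $\Psi_E$.
- The term $t$ is surjective and has an essential variable in $\bar w$. By Property 4.2.2, $t$ is a surjective function of this variable alone. So $x$ is idle.

The last claim follows from Properties 2.2.3 and 4.2.1. ∎

**Example 4.3.2.** For $E=\emptyset$ we get the finite trees with variables. Take instead one symbol for each rational tree with variables, and let $E$ consist of the identities which hold between them. Then $\mathcal F_E$ is the algebra of rational trees with variables, and $E$ is arboreal by unification of rational trees (Huet 1976). Each rational tree is the unique solution of a finite system, so this algebra is pp-equivalent to the same set equipped with the ordinary constructors.

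### 4.4 Solving first-order formulas in $\mathcal T_E$

**Corollary 4.4.1.** *Let $E$ be a finite arboreal set of identities in a finite signature. The first-order theory of $\mathcal F_E$ is decidable if and only if there is an algorithm which, given a conjunction of equations, returns a most general unifier or reports that there is no solution.*

*Proof.* By Property 4.2.2, a term is surjective exactly when it is a variable, or is $ft_1\dots t_n$ with $f$ surjective, $I_f=\{i\}$ and $t_i$ surjective. This is decidable, since the signature is finite. So, given the algorithm, we can enumerate the axioms of the complete theory $\mathcal T_E$, which is therefore decidable.

Conversely, a decision procedure tests whether $\sigma$ has a solution. If it has one, we find $\bar t_\sigma$ by testing [3] for all tuples of terms in turn. ∎

Consider one-sided and synchronous distributivity, in the signature $\{+,\times\}$:
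$$E_1:\ x\times(y+z)=x\times y+x\times z,\qquad E_2:\ (x+y)\times(z+w)=x\times z+y\times w.$$
For $E_1$ the next property is due to Tidén and Arnborg (1987); see also Marshall et al. (2015). We use their method for both identities.

**Property 4.4.2.** *$E_1$ and $E_2$ are arboreal.*

*Proof.* Read from left to right, each identity is a terminating rule without critical pairs. So $\mathcal F_E$ consists of the normal forms. A sum of two normal forms is normal. A product of two normal forms is normal unless the rule applies at its root, and then it is the sum of two smaller products. By induction on the size of the value, both operations are injective, and their value is larger than each argument.

Now flatten a solvable system, fix one of its solutions, and apply the following steps.

1. Eliminate an equation between variables by substitution.
2. If two equations have the same left side and the same symbol, replace one of them by the equations between corresponding arguments.
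3. Given $x=y_1+y_2$ and $x=z_1\times z_2$, replace the second equation by $z_2=v_1+v_2$, $y_1=z_1\times v_1$, $y_2=z_1\times v_2$ for $E_1$. For $E_2$, replace it by $z_1=u_1+u_2$, $z_2=v_1+v_2$, $y_1=u_1\times v_1$, $y_2=u_2\times v_2$.

These steps preserve the solutions, each of which extends uniquely to the new variables. Consider the multiset of the sizes, in the fixed solution, of the left sides of the equations containing a symbol. Steps 2 and 3 decrease it. Step 1 does not increase it and removes an equation. So the process terminates.

The final system has distinct left sides. It has no cycle, because arguments are smaller than values. Unfolding it gives a most general unifier. ∎

**Corollary 4.4.3.** *The first-order theory of terms on infinitely many generators modulo one-sided distributivity is decidable.*

*Proof.* Tidén and Arnborg (1987) give the algorithm required by Corollary 4.4.1. ∎

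On the other hand, unification modulo $E_2$ is undecidable (Anantharaman et al. 2012). Unification problems are expressed by sentences of $\mathcal T_{E_2}$, free constants being represented by distinct elements which are neither sums nor products. So a single identity can give an undecidable decomposable theory.

## 5 The classification

### 5.1 The essentially injective case

**Property 5.1.1.** *Let $M$ be a parametric structure whose pp-operations are all essentially injective. Let $E$ be the set of identities of $M^*$. Then $E$ is arboreal and $M^*\models\mathcal T_E$.*

*Proof, first part: a free subalgebra.* We may replace $M$ by an elementary extension. By Property 3.2.2 and compactness, we may therefore suppose that $M$ contains elements $g_1,g_2,\dots$ such that, for each $l$, the only pp-relation containing $(g_1,\dots,g_l)$ is $M^l$.

Let $N$ be the subalgebra of $M^*$ which they generate. An equation satisfied by $(g_1,\dots,g_l)$ is an identity of $M^*$. So the $g_i$ are distinct, and we can identify $N$ with $\mathcal F_E$. The symbols remain essentially injective in $N$, with the same sets $I_f$. This gives the first two points of Definition 4.1.1, and axioms [1] and [2] in $M^*$.

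*Proof, second part: images.* We show that every pp-map $\bar t:M^k\to M^n$ satisfies
$$N^n\cap\bar t(M^k)=\bar t(N^k).\tag{5}$$
Let $\bar a$ belong to the left side, and write $\bar a=\bar s(\bar g)$ with $\bar g=(g_1,\dots,g_l)$. The pp-relation $\{\bar z:\bar s(\bar z)\in\bar t(M^k)\}$ contains $\bar g$, so it is $M^l$. Thus the equation $\bar t(\bar w)=\bar s(\bar z)$ is solvable for every $\bar z$.

By essential injectivity, this equation determines each variable $w_i$ on which $\bar t$ depends, as a pp-operation $r_i(\bar z)$. Give these variables the values $r_i(\bar g)$, and the others the value $g_1$. We obtain a preimage of $\bar a$ in $N^k$. The other inclusion is clear.

*Proof, third part: axioms [3] and [4].* Let $\sigma$ be a conjunction of equations. If it has no solution in $M$, it has none in $N$. Otherwise, by (C3), its solutions in $M$ form a set $\bar t(M^k)$. By (5), its solutions in $N$ form the non-empty set $\bar t(N^k)$. So $\bar t$ is a most general unifier. Hence $E$ is arboreal and $M^*$ satisfies [3].

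By (5), a term which is not surjective in $N$ is not surjective in $M$. So (C2) gives [4]. ∎

### 5.2 The main result

**Theorem 5.2.1.** *For a consistent theory $T$, the following are equivalent.*

1. *$T$ is properly decomposable.*
2. *$T$ is complete, has unique witnesses, and its models are parametric.*
3. *$T$ is complete, has unique witnesses, and has a model which is pp-equivalent to a vector structure, to an affine structure, or to $\mathcal F_E$ for some arboreal $E$.*
4. *$T$ is uniformly decomposable and has a model with more than one element.*

*Proof.* Point 1 implies point 2 by Properties 2.2.3 and 3.2.3. Point 4 implies point 1 by Property 3.1.2.

Assume point 2, and let $M$ be a model. If $M$ has a Mal'cev pp-operation, apply Property 3.4.3. Otherwise, by Properties 3.3.3 and 5.1.1 and Theorem 4.3.1, $M^*$ is elementarily equivalent to some $\mathcal F_E$ with $E$ arboreal. By (C3), the symbols of $T$ are defined in $M^*$ by pp-formulas. The same formulas define a model of $T$ on $\mathcal F_E$. The sentences stating that the operations of $M^*$ are recovered by their pp-definitions also hold in $\mathcal F_E$. So this model is pp-equivalent to $\mathcal F_E$, which proves point 3.

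Assume point 3. By Property 3.4.2 or Theorem 4.3.1, the structure named there satisfies (a), (b) and $\exists^{\Psi(u)}_\infty x\,true$, for a set $\Psi(u)$ of pp-formulas. These statements concern only pp-relations. So, after translating the formulas, they hold in a model of $T$, and hence in $T$ by completeness. Property 2.3.1 gives point 4. ∎

**Remark 5.2.2.** The three cases exclude each other. A vector structure has a $0$-ary pp-operation. An affine structure has none, since all translations are automorphisms. Both have a Mal'cev operation, which is never essentially injective on an infinite set. Finally, a pp-operation of $\mathcal F_E$ commutes with endomorphisms. So it is given by the term representing its value at distinct generators, and is essentially injective.

The theorem also shows that the five sets of Definition 2.2.1 need not be guessed.

**Corollary 5.2.3.** *Every properly decomposable theory is uniformly decomposable with the following sets: $\Psi(u)$ consists of the pp-formulas in $u$ which are not valid in $T$, and $A,A',A'',A'''$ are those of the proof of Property 2.3.1.*

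*Proof.* Condition (C2) gives $\exists^{\Psi(u)}_\infty x\,true$, and (C1) gives (a). Condition (b) was obtained in the proof of the theorem. ∎

## 6 Stability and the size of solved forms

### 6.1 Stability

**Theorem 6.1.1.** *Let $T$ be properly decomposable. Two fibers of a pp-formula $\varphi(\bar x,\bar y)$, for two values of $\bar y$, are equal or disjoint. The theory $T$ is stable and one-based. Its models interpret neither an infinite linear order nor an infinite field.*

*Proof.* The first claim can be checked in one model. In a linear structure, the non-empty fibers are cosets of one subgroup. In $\mathcal F_E$, by the proof of Theorem 4.3.1, they are the images of the maps $\bar w\mapsto\bar t(\bar c,\bar w)$, for a fixed tuple of terms $\bar t$. If the fibers given by $\bar c$ and $\bar c'$ meet, then $\bar c$ and $\bar c'$ agree on the variables essential in $\bar t$. So these fibers are equal.

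By Property 2.2.3, every definable set is a Boolean combination of such fibers. So $T$ is weakly normal, that is, stable and one-based (Hrushovski and Pillay 1987). A stable theory interprets no infinite linear order, and a one-based theory interprets no infinite field (Pillay 1996, Chapter 4). ∎

**Corollary 6.1.2.** *The following theories are neither properly nor uniformly decomposable: dense linear order, ordered addition of rational or real numbers, and the combinations of trees with an infinite ordered set, with ordered rational numbers, or with the real field. The same holds for all their expansions.*

Several of these are listed as decomposable in Djelloul (2007). They do not have the decompositions required by the definition and the rewriting rules of that paper. This does not affect their completeness.

### 6.2 The size of solved forms

Let $\mu_T(n)$ be the least number, possibly infinite, such that every formula with at most $n$ symbols is equivalent in $T$ to a Boolean combination of at most $\mu_T(n)$ distinct pp-formulas.

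**Property 6.2.1.** *Let $M$ be a model of a properly decomposable theory, and let $X,Y_1,\dots,Y_r\subseteq M$ be fibers. If $X-\bigcup Y_j$ is finite and non-empty, then it has one element.*

*Proof.* By (b), $X$ is the image of a map $\bar w\mapsto t(\bar c,\bar w)$ on some $M^k$. The preimages of the $Y_j$ and of the remaining points of $X$ are fibers which cover $M^k$. By Property 3.2.2, one of them is $M^k$. It is not the preimage of a $Y_j$, so $X$ is a singleton. ∎

**Theorem 6.2.2.** *A properly decomposable theory $T$ satisfies exactly one of the following.*

1. *$T$ is superstable and $\mu_T(n)\le2^{2^n}$.*
2. *$T$ is not superstable and has an injective binary pp-operation. The function $\mu_T$ is not bounded by any tower of exponentials of fixed height, and $T$ has no decision procedure running in elementary time.*

*Proof, first part.* Let $M$ be the structure of point 3 of Theorem 5.2.1. Suppose that it is linear, or is $\mathcal F_E$ with $|I_f|\le1$ for all $f$. Then, in each pp-formula $\varphi(x,\bar y)$, either $x$ is determined, or $\varphi$ *splits* as a conjunction $\varphi^0(x)\wedge\varphi^1(\bar y)$ of pp-formulas. In the linear case this is Property 3.4.2. In the other case, the term $t$ of (1) has at most one essential variable. The formula splits if this variable is in $\bar w$, and $x$ is determined otherwise.

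So, in any model, a subset definable with parameters differs by a finite set from one definable without parameters. There are therefore at most $\lambda+2^{|T|}$ types in one variable over a model of size $\lambda$, and $T$ is superstable.

Let $\theta(x,\bar y)$ be a Boolean combination of pp-formulas $\delta_1,\dots,\delta_a$ in which $x$ is determined, and of split formulas $\varphi_1,\dots,\varphi_b$. The formulas $\varphi^0_j$ cut $M$ into cells which do not depend on $\bar y$. By Property 6.2.1, each cell is infinite or is a singleton. Consider the truth values at $\bar y$ of
$$\exists x\,\delta_i\wedge\delta_{i'},\qquad\exists x\,\delta_i\wedge\varphi_j^0,\qquad\varphi_j^1.$$
They tell which $\delta_i$ have a solution, which of these solutions coincide, and in which cells they lie. Hence they give the value of $\theta$ at these solutions, the list of cells containing some other element, and the value of $\theta$ at those other elements.

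Thus $\exists x\,\theta$ is a Boolean combination of at most $a^2+ab+b\le(a+b)^2$ pp-formulas. Induction on the formula gives $\mu_T(n)\le2^{2^n}$.

*Proof, second part.* Suppose now that $M=\mathcal F_E$ and $|I_f|\ge2$ for some $f$. Identifying arguments gives an injective binary term $p$. By Property 4.2.2, some element $g$ is outside its image.

For a sequence $b_1,b_2,\dots$ in any model $M'$, the sets $p(b_1,p(b_2,\dots p(b_n,M')\dots))$ form a decreasing chain of non-empty sets. Different sequences give eventually disjoint chains. So there are $\lambda^{\aleph_0}$ types over any infinite set of size $\lambda$, and $T$ is not superstable.

Ferrante and Rackoff (1979, Chapter 8) proved that the theory of an infinite set with an injective binary function is never decidable in elementary time. Replacing $p$ by its definition gives the same conclusion for $T$.

*Proof, third part.* It remains to bound $\mu_T$ from below. As in Ferrante and Rackoff (1979) and Vorobyov (1996), we code large sets by trees.

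Write $x\to y$ if $x=p(y,z)$ or $x=p(z,y)$ for some $z$. For $d\ge1$, let $L_d(x,y)$ say that there is a walk of exactly $d$ steps from $x$ to $y$. The sets $\{y:L_d(s,y)\}$ are exactly the subsets of $M$ with at most $2^d$ elements. Indeed, each element has at most two successors, a full binary tree with repeated leaves gives any non-empty set of this size, and $g$ gives the empty set. So, using $L_d$, we can quantify over these sets. Those with exactly $2^d$ elements are the maximal ones.

Write $p(a,x)\Rightarrow p(b,y)$ if $a=p(b,b)$ and $x\to y$. A set $S$ *links* $v$ to $w$ if it contains a $\Rightarrow$-walk from $v$ to $w$. Equivalently, $v\in S$, and every subset of $S$ which contains $v$ and is closed under $\Rightarrow$ within $S$ contains $w$.

Put $e=2^d-1$. We claim that $L_e(x,y)$ holds if and only if, for some $a$ and $b$, a set $S$ with exactly $2^d$ elements links $p(a,x)$ to $p(b,y)$ and no proper subset of $S$ does.

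If $S$ is such a set, a shortest linking walk in $S$ visits each of its elements once. It has $e$ steps, and its second components give $L_e(x,y)$. Conversely, let $x=x_0\to\dots\to x_e=y$. Put $a_e=g$ and $a_{j-1}=p(a_j,a_j)$. The iterates of $g$ under $z\mapsto p(z,z)$ are all distinct. So $S=\{p(a_j,x_j):0\le j\le e\}$ has $2^d$ elements, and its only $\Rightarrow$-edges go from index $j$ to index $j+1$. This proves the claim.

Thus $L_{2^d-1}$ is defined by a fixed formula containing a fixed number of occurrences of $L_d$. Put $d_0=2$ and $d_{i+1}=2^{d_i}-1$. Then $L_{d_i}$ has a definition with at most $c^{i+1}$ symbols, for a constant $c$.

Suppose that $L_{d_i}$ is a Boolean combination of $l$ pp-formulas, and choose $s$ such that $\{y:L_{d_i}(s,y)\}$ has $2^{d_i}$ elements. This set is a union of at most $2^l$ cells, which are singletons by Property 6.2.1. Hence $\mu_T(c^{i+1})\ge d_i$, and this eventually exceeds any tower of fixed height evaluated at $c^{i+1}$. ∎

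## 7 Discussion and conclusion

Property 3.1.2 and Theorem 5.2.1 together describe all the consistent decomposable theories. In the degenerate case, a decomposition is a Skolem function chosen after reading the formula. In the proper case, the decomposition can always be made uniform, the five auxiliary sets have a canonical choice, and the theory is that of a vector space, an affine space or an algebra of trees modulo equations, up to pp-equivalence. The alternative comes from one question about definable operations: if one of them is not essentially injective, its kernel produces a Mal'cev operation, and from it a division ring.

This fixes the range of the five rewriting rules. They cannot handle an infinite linear order or an infinite field, whatever signature is chosen. On the other hand, they extend beyond free trees: for a finite arboreal set of identities in a finite signature, a unification algorithm is enough to decide the whole first-order theory of $\mathcal F_E$. The non-elementary size of the solved forms, known for trees, occurs in a properly decomposable theory exactly when it has an injective binary pp-operation.

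Two questions remain open here. Our results concern the original three quantifiers. They do not cover the zero-infinite-decomposable theories of Djelloul and Dao (2006), or the quantifier $\exists^n$ proposed in Djelloul (2007), and it would be interesting to know whether a similar classification holds for them. Also, Corollary 4.4.1 uses infinitely many generators. We do not know for which arboreal $E$ it extends to the terms built on finitely many constants.

## References

Anantharaman, S., Erbatur, S., Lynch, C., Narendran, P. and Rusinowitch, M. 2012. Unification modulo synchronous distributivity. *IJCAR 2012*, LNCS 7364, 14–29.

Burris, S. and Sankappanavar, H. P. 1981. *A Course in Universal Algebra*. Springer.

Carolillo, D., Jia, Y., Khoussainov, B. and Sklinos, R. 2026. Model theory of term algebras revisited. arXiv:2602.01819.

Colmerauer, A. 1984. Equations and inequations on finite and infinite trees. *International Conference on Fifth Generation Computer Systems*, 85–99.

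Comon, H. 1993. Complete axiomatizations of some quotient term algebras. *Theoretical Computer Science* 118, 167–191.

Comon, H., Haberstrau, M. and Jouannaud, J.-P. 1994. Syntacticness, cycle-syntacticness and shallow theories. *Information and Computation* 111, 154–191.

Djelloul, K. 2007. Decomposable theories. *Theory and Practice of Logic Programming* 7(5). arXiv:cs/0607065.

Djelloul, K. and Dao, T. 2006. Extension of first-order theories into trees. *AISC 2006*, LNCS 4120.

Ferrante, J. and Rackoff, C. 1979. *The Computational Complexity of Logical Theories*. Lecture Notes in Mathematics 718, Springer.

Givant, S. 1978. Universal Horn classes categorical or free in power. *Annals of Mathematical Logic* 15, 1–53.

Gumm, H. P. 1979. Algebras in permutable varieties: geometrical properties of affine algebras. *Algebra Universalis* 9, 8–34.

Hrushovski, E. and Pillay, A. 1987. Weakly normal groups. *Logic Colloquium '85*, North-Holland, 233–244.

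Huet, G. 1976. *Résolution d'équations dans des langages d'ordre 1, 2, …, ω*. Thèse d'État, Université Paris 7.

Jia, Y., Khoussainov, B. and Koh, H. T. 2026. Almost free algebras: from the word problem to elimination of quantifiers. arXiv:2604.23967.

Kunen, K. 1987. Negation in logic programming. *Journal of Logic Programming* 4, 289–308.

Maher, M. 1988. Complete axiomatizations of the algebras of finite, rational and infinite trees. *LICS 1988*, 348–357.

Mal'cev, A. 1971. Axiomatizable classes of locally free algebras of various types. In *The Metamathematics of Algebraic Systems*, North-Holland, 262–281.

Marshall, A., Meadows, C. and Narendran, P. 2015. On unification modulo one-sided distributivity: algorithms, variants and asymmetry. *Logical Methods in Computer Science* 11(2:11).

Palyutin, E. 1975. The description of categorical quasivarieties. *Algebra and Logic* 14.

Pillay, A. 1996. *Geometric Stability Theory*. Oxford University Press.

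Smith, J. D. H. 1976. *Mal'cev Varieties*. Lecture Notes in Mathematics 554, Springer.

Tidén, E. and Arnborg, S. 1987. Unification problems with one-sided distributivity. *Journal of Symbolic Computation* 3, 183–202.

Urbanik, K. 1966. Linear independence in abstract algebras. *Colloquium Mathematicum* 14, 233–255.

Vorobyov, S. 1996. An improved lower bound for the elementary theories of trees. *CADE-13*, LNAI 1104, 275–287.
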